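# A short proof of the exact double descent formula via adding one row

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereziński, Liang and Mahoney computed the exact mean squared error of the minimum norm linear estimator under a determinantal surrogate for the i.i.d. design. Their proof develops a theory of random matrices for which the expected determinant is the determinant of the expectation. We prove the full theorem without that theory and without quoting any formula for an expected determinant. When a row is added to a matrix, the new column of the pseudoinverse has a scalar denominator, and the Gram determinant is multiplied by the same scalar. Under the surrogate design the two cancel. This leaves one linear identity, which gives the bias below the interpolation threshold, the variance at and above it, and the distribution of the sample size. The accompanying implicit regularization theorem follows in a few more lines.

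## 1 Introduction

The error of an unregularized learning method often peaks when the number of samples is close to the number of parameters, and falls on both sides of that point. This behavior, known as *double descent*, already occurs in linear regression. Given a data matrix $X$ with $d$ columns and a response vector $y$, the estimator $X^\dagger y$ is the least squares solution when $X$ is tall and the minimum norm interpolant when $X$ is wide. Here $X^\dagger$ is the Moore–Penrose inverse.

For i.i.d. rows, the error of this estimator depends on the row distribution in a complicated way. Dereziński, Liang and Mahoney [DLM20] found that it becomes an explicit function of the second moment matrix once the sample size is randomized and each sample is weighted by its Gram determinant. They call this distribution the *surrogate random design*. Their analysis writes each required expectation in terms of determinants of auxiliary matrices, and evaluates those with a calculus of *determinant preserving* random matrices.

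We show that it is enough to compare samples with $k$ and $k+1$ rows. The comparison gives linear equations for the unknown expectations, and these can be solved directly.

### 1.1 Main results: a direct proof of the surrogate formulas

Let $\mu$ be a distribution on $\mathbb R^d$ for which $\Sigma=\mathbb E_\mu[xx^\top]$ is finite and positive definite. We write $X\sim\mu^k$ for a matrix with $k$ independent rows drawn from $\mu$. Given a design, the responses $y_i=y(x_i)$ are drawn independently, each from a law that depends only on its row. For a fixed $w^*\in\mathbb R^d$, let $\mathrm{MSE}[\widehat w]=\mathbb E\|\widehat w-w^*\|^2$. The hypotheses are those of [DLM20].

**Assumption 1 (Homoscedastic noise).** Given $x$, the variable $\xi=y(x)-x^\top w^*$ is centered with variance $\sigma^2$.

**Assumption 2 (General position).** Almost surely, $X\sim\mu^k$ has linearly independent rows whenever $k\le d$.

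The conditioning on $x$ in Assumption 1 is implicit in [DLM20], whose bias–variance decomposition uses it.

The surrogate design $S_\mu^n$ is defined in Section 3 for every real $n>0$. For $n<d$, let $\lambda_n>0$ be the unique solution of
$$n=\operatorname{tr}\big(\Sigma(\Sigma+\lambda_nI)^{-1}\big).$$
It exists because the right side decreases continuously from $d$ to $0$ as $\lambda_n$ grows.

**Theorem 1 (Exact MSE; Theorem 1 of [DLM20]).** *Suppose that Assumptions 1 and 2 hold, and let $\bar X\sim S_\mu^n$ have responses $\bar y$. Then*
$$
\mathrm{MSE}[\bar X^\dagger\bar y]=
\begin{cases}
\sigma^2\operatorname{tr}\big((\Sigma+\lambda_nI)^{-1}\big)\dfrac{1-\alpha_n}{d-n}
+(d-n)\dfrac{w^{*\top}(\Sigma+\lambda_nI)^{-1}w^*}{\operatorname{tr}\big((\Sigma+\lambda_nI)^{-1}\big)}, & n<d,\\[3mm]
\sigma^2\operatorname{tr}(\Sigma^{-1}), & n=d,\\[2mm]
\sigma^2\operatorname{tr}(\Sigma^{-1})\dfrac{1-e^{d-n}}{n-d}, & n>d,
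\end{cases}
$$
*where $\alpha_n=\det\big(\Sigma(\Sigma+\lambda_nI)^{-1}\big)$.*

Our contribution is the proof, which is given in Appendices A and B. The same argument identifies the mean of the estimator with a population ridge solution, with no model for the responses (Appendix C).

**Theorem 2 (Implicit regularization; Theorem 2 of [DLM20]).** *Suppose that Assumption 2 holds and that $y(x)x$ is integrable, with mean $v$. For $\bar X\sim S_\mu^n$,*
$$
\mathbb E[\bar X^\dagger\bar y]=
\begin{cases}(\Sigma+\lambda_nI)^{-1}v,& n<d,\\ \Sigma^{-1}v,& n\ge d.\end{cases}
$$

The third theorem of [DLM20] is a separate asymptotic statement about i.i.d. designs, and we do not treat it.

## 2 Related work

The closest earlier work falls into three groups.

**The original proof.** We know of no complete proof of Theorem 1 other than that of [DLM20]. In the numbering of the arXiv version, it uses:

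- a closure theorem for determinant preserving matrices (Lemma 4);
- two formulas for expected determinants of Poisson samples (Lemmas 5 and 6), which rest on an expected Cauchy–Binet identity and the principal minor expansion (Lemmas 8 and 9);
- three separate computations with adjugates or bordered determinants (Lemmas 10–12);
- an expected adjugate formula and the whole case $n=d$, both imported from [DWH22].

We replace these with the two elementary lemmas of Section 4. We keep the bias–variance decomposition and the final rearrangement of the formula. Our identity (5) is also the leave-one-out count behind their Lemma 3, written without adjugates.

**Other proofs of determinantal expectation formulas.** Some pieces of the theorem have other proofs in related settings. For finite determinantal point processes, the expected projection appears in [DKM20]. It can be obtained by differentiating the principal minor expansion, as in [BMRU17, Appendix A] and [CFG26, Lemma 7.4]. Samples of size exactly $d$ can be handled by Cramer's rule and the Andréief identity [KL22]. Zhang et al. [ZSZS26, Appendix B] reprove regularized versions of the Poisson identities of [DLM20], using Cauchy–Binet and the Mecke formula. Each of these routes relies on a determinant expansion for the normalizing constant. In our proof, what we need to know about that constant comes out of the same identity as the bias and the variance.

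**Rank-one updates.** Our starting point is an informal derivation by Dereziński, Liang, Liao and Mahoney [DLLM20, Section 2]. They apply a pseudoinverse update and exchangeability to an i.i.d. design, then use concentration to replace a random denominator by a constant. We observe that the surrogate weight removes this denominator, so their approximate equation becomes exact.

The ingredients have a longer history. Lemma 1 is classical: it combines the base-times-height rule, the Sherman–Morrison formula and Greville's update [Gre60]. Weights that cancel such denominators appear in randomized Kaczmarz [SV09] and in reverse iterative volume sampling [DW18]. Consecutive sizes of volume sampling are compared in [DRVW06]. Our exchangeability step is the fixed-size form of the Mecke formula [LP17, Chapter 4], and the determinant ratio plays the role of the Papangelou intensity [GY05].

For $k<d$, identity (4) is the Faddeev–LeVerrier recursion for $\Sigma$. We recall this connection being made, for finite volume sampling, by Entezari, Banerjee and Kalantari. That attribution is from memory, and we claim no priority for the recursion.

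## 3 Surrogate random designs

**Preliminaries.** Let $D(X)$ be the product of the nonzero eigenvalues of $XX^\top$. Under Assumption 2, $X\sim\mu^k$ almost surely has full rank for every $k$. Hence $D(X)=\det(XX^\top)$ for $k\le d$, and $D(X)=\det(X^\top X)$ for $k\ge d$. Let
$$Q=Q(X)=I-X^\dagger X$$
be the orthogonal projection onto the kernel of $X$. A matrix with no rows has $D=1$, $Q=I$, $\|X^\dagger\|_F=0$ and $X^\dagger y=0$.

**Definition 1 ([DLM20]).** The surrogate design $S_\mu^n$ has density proportional to $D(X)$ with respect to the law of $X\sim\mu^K$. Here $K$ is a Poisson variable with parameter $\gamma$, conditioned to lie in a set $\mathcal K$, where:

1. for $n<d$, we take $\gamma=1/\lambda_n$ and $\mathcal K=\{0,\dots,d\}$;
2. for $n=d$, we take $\mathcal K=\{d\}$ and any $\gamma>0$;
3. for $n>d$, we take $\gamma=n-d$ and $\mathcal K=\{d,d+1,\dots\}$.

To separate the contributions of different sample sizes, put
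$$\langle F\rangle_k=\frac1{k!}\,\mathbb E_{X\sim\mu^k}\big[D(X)F(X)\big],\qquad a_k=\langle1\rangle_k .$$
Definition 1 then says that
$$
\mathbb E[F(\bar X)]=\frac{\sum_{k\in\mathcal K}\gamma^k\langle F\rangle_k}{\sum_{k\in\mathcal K}\gamma^ka_k}. \tag{1}
$$
Hadamard's inequality gives $0<D(X)\le\det(I+XX^\top)\le\prod_i(1+\|x_i\|^2)$. Therefore $0<a_k\le(1+\operatorname{tr}\Sigma)^k/k!$, and the denominator in (1) is positive and finite.

**Proof sketch of Theorem 1.** Write $\xi$ for the vector of noise terms. The error $\bar X^\dagger\bar y-w^*$ is the sum of the orthogonal vectors $\bar X^\dagger\xi$ and $-Q(\bar X)w^*$. Since $\mathbb E[\xi\xi^\top\mid\bar X]=\sigma^2I$,
$$
\mathrm{MSE}[\bar X^\dagger\bar y]=\sigma^2\,\mathbb E\|\bar X^\dagger\|_F^2+w^{*\top}\mathbb E[Q(\bar X)]\,w^*. \tag{2}
$$
For $n<d$, summing the identities of the next section over $k$ gives
$$I-\mathbb E[Q]=\gamma\,\mathbb E[Q]\,\Sigma,\qquad \mathbb E\|\bar X^\dagger\|_F^2=\gamma\Pr\{\bar X\text{ has fewer than }d\text{ rows}\}.$$
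The first equation determines $\mathbb E[Q]$. Its trace, as a function of $\gamma$, determines the probability in the second. For $n\ge d$ we have $Q=0$, and the same identities give the variance term directly.

## 4 Adding one row

This section answers one question: *what does an extra row do to the weighted pseudoinverse $D(X)X^\dagger$?* The answer has the same form on both sides of the interpolation threshold.

**Definition 2.** For a full rank $k\times d$ matrix $X$, let
$$M=M(X)=\begin{cases}I-X^\dagger X,& k<d,\\ (X^\top X)^{-1},& k\ge d.\end{cases}$$

**Lemma 1 (Row update).** *Let $X_+$ be obtained by appending the row $x^\top$ to a $k\times d$ matrix $X$, and suppose that both matrices have full rank. Let $u$ be the last column of $X_+^\dagger$, and let $M=M(X)$. Then*
$$
D(X_+)=r\,D(X),\qquad u=\frac{Mx}{r},\qquad\text{where}\quad r=\begin{cases}\|Mx\|^2,& k<d,\\ 1+x^\top Mx,& k\ge d.\end{cases}
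$$

Multiplying the two formulas eliminates $r$:
$$D(X_+)\,u=D(X)\,Mx. \tag{3}$$
The right side is linear in the new row. This is why only second moments of $\mu$ appear in Theorem 1.

**Example 1.** For $k=0$ we have $D(X_+)=\|x\|^2$ and $u=x/\|x\|^2$. The weighted projection $D(X_+)X_+^\dagger X_+$ is therefore $xx^\top$, and its mean is $\Sigma$.

Averaging over the new row extends this example to every $k$.

**Lemma 2 (Averaged row update).** *Under Assumption 2, each $\langle M\rangle_k$ is finite, and*
$$\langle X^\dagger X\rangle_{k+1}=\langle M\rangle_k\,\Sigma\qquad\text{for all }k\ge0, \tag{4}$$
$$\big\langle\|X^\dagger\|_F^2\big\rangle_{k+1}=a_k\qquad\text{for }0\le k<d, \tag{5}$$
$$(k+1-d)\,a_{k+1}=a_k\qquad\text{for }k\ge d. \tag{6}$$

Both lemmas are proved in Appendix A.

## 5 Conclusions

We derived the exact surrogate MSE, and the implicit ridge regularization, from the effect of one extra row. The bias below the interpolation threshold and the variance above it are two cases of the single identity (4). The proof also suggests why the surrogate formulas track i.i.d. designs. The denominator that concentrates under a regular high-dimensional i.i.d. design is the one that the surrogate weight cancels exactly.

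## Appendix A. Proofs for Section 4

**Proof of Lemma 1.** Suppose $k<d$. Then $h=Mx\ne0$ is the component of $x$ orthogonal to the rows of $X$. Replacing the last row of $X_+$ by $h^\top$ subtracts a combination of the other rows, so it preserves the Gram determinant. The Gram matrix becomes $\operatorname{diag}(XX^\top,\|h\|^2)$, which gives $D(X_+)=\|h\|^2D(X)$.

The column $u$ is the unique vector in the row span of $X_+$ with $Xu=0$ and $x^\top u=1$. The vector $h/\|h\|^2$ has these properties, so it equals $u$.

Suppose $k\ge d$. Then $X_+^\top X_+=X^\top X\,(I+Mxx^\top)$, and the second factor has determinant $1+x^\top Mx=r$. Also $X_+^\top X_+Mx=rx$, so $u=(X_+^\top X_+)^{-1}x=Mx/r$. ∎

**Proof of Lemma 2.** Take $X\sim\mu^k$ and $x\sim\mu$ independent. Then $X_+\sim\mu^{k+1}$, and Lemma 1 applies almost surely.

We first check that $D(X)M$ is integrable. For $k<d$ this holds because $M$ is an orthogonal projection. For $k\ge d$, taking expectations of the nonnegative terms in $D(X_+)=D(X)(1+x^\top Mx)$ gives
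$$(k+1)\,a_{k+1}=a_k+\langle\operatorname{tr}(M\Sigma)\rangle_k. \tag{7}$$
The last term is therefore finite, which suffices because $\|M\|\le\operatorname{tr}(M\Sigma)/\lambda_{\min}(\Sigma)$.

Let $u_i$ be the columns of $X_+^\dagger$ and $x_i^\top$ the rows of $X_+$, so that
$$X_+^\dagger X_+=\sum_{i=1}^{k+1}u_ix_i^\top,\qquad\|X_+^\dagger\|_F^2=\sum_{i=1}^{k+1}\|u_i\|^2.$$
Permuting the rows permutes the $u_i$ in the same way, and changes neither $D(X_+)$ nor the law of $X_+$. In each sum, all $k+1$ terms thus have the same weighted expectation as the last one. By (3) and independence,
$$\langle X^\dagger X\rangle_{k+1}=\frac1{k!}\mathbb E\big[D(X_+)\,ux^\top\big]=\frac1{k!}\mathbb E\big[D(X)M\,xx^\top\big]=\langle M\rangle_k\Sigma,$$
which is (4).

For $k<d$, Lemma 1 gives $\|u\|^2=1/r$. Hence
$$\big\langle\|X^\dagger\|_F^2\big\rangle_{k+1}=\frac1{k!}\mathbb E\big[D(X_+)\|u\|^2\big]=\frac1{k!}\mathbb E[D(X)]=a_k,$$
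which is (5).

For $k\ge d$ we have $X_+^\dagger X_+=I$, so the trace of (4) reads $\langle\operatorname{tr}(M\Sigma)\rangle_k=d\,a_{k+1}$. Substituting this in (7) gives (6). ∎

## Appendix B. Proof of Theorem 1

We evaluate the two expectations in (2).

**The case $n<d$.** For $t>0$, put
$$Z(t)=\sum_{k=0}^dt^ka_k,\qquad\mathbb E_t[F]=\frac1{Z(t)}\sum_{k=0}^dt^k\langle F\rangle_k .$$
By (1), the surrogate design corresponds to $t=1/\lambda_n$.

Multiply (4) and (5) by $t^{k+1}/Z(t)$ and sum over $0\le k<d$, where $M=Q$. Both $X^\dagger X$ and $\|X^\dagger\|_F^2$ vanish when $X$ has no rows, and $Q$ vanishes when $X$ has $d$ rows. We obtain
$$
I-\mathbb E_t[Q]=t\,\mathbb E_t[Q]\,\Sigma,\qquad
\mathbb E_t\|X^\dagger\|_F^2=t\Big(1-\frac{t^da_d}{Z(t)}\Big). \tag{8}
$$
The first equation gives $\mathbb E_t[Q]=(I+t\Sigma)^{-1}$.

The number of rows of $X$ equals $\operatorname{tr}(I-Q)$, and its mean under $\mathbb E_t$ is $tZ'(t)/Z(t)$. If $\tau_1,\dots,\tau_d$ are the eigenvalues of $\Sigma$, it follows that
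$$\frac{Z'(t)}{Z(t)}=\sum_{i=1}^d\frac{\tau_i}{1+t\tau_i}.$$
Since $Z(0)=a_0=1$, integration gives $Z(t)=\prod_i(1+t\tau_i)$. The leading coefficient of this polynomial is $a_d=\prod_i\tau_i$. At $t=1/\lambda_n$ we therefore have
$$\frac{t^da_d}{Z(t)}=\prod_{i=1}^d\frac{\tau_i}{\tau_i+\lambda_n}=\alpha_n,$$
and (2) and (8) yield
$$\mathrm{MSE}[\bar X^\dagger\bar y]=\sigma^2\,\frac{1-\alpha_n}{\lambda_n}+\lambda_n\,w^{*\top}(\Sigma+\lambda_nI)^{-1}w^*.$$
This is the stated formula, because the equation defining $\lambda_n$ is equivalent to $d-n=\lambda_n\operatorname{tr}\big((\Sigma+\lambda_nI)^{-1}\big)$.

**The case $n\ge d$.** Every sample has $k\ge d$ rows, so $Q=0$ and $\|X^\dagger\|_F^2=\operatorname{tr}M$. For such $k$, identity (4) says that $\langle M\rangle_k=a_{k+1}\Sigma^{-1}$. By (1) and (2),
$$\mathrm{MSE}[\bar X^\dagger\bar y]=\sigma^2\operatorname{tr}(\Sigma^{-1})\,\frac{\sum_{k\in\mathcal K}\gamma^ka_{k+1}}{\sum_{k\in\mathcal K}\gamma^ka_k}.$$
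Identity (6) gives $a_{d+j}=a_d/j!$ for all $j\ge0$. For $n=d$, the ratio above is $a_{d+1}/a_d=1$. For $n>d$, it is
$$\frac{\sum_{j\ge0}\gamma^j/(j+1)!}{\sum_{j\ge0}\gamma^j/j!}=\frac{1-e^{-\gamma}}{\gamma}=\frac{1-e^{d-n}}{n-d}.$$
This completes the proof. ∎

## Appendix C. Proof of Theorem 2

Let $\langle\cdot\rangle_k$ also average over the responses. Apply the symmetry argument of Lemma 2 to the sum $X_+^\dagger y=\sum_iu_iy_i$. By (3),
$$\langle X^\dagger y\rangle_{k+1}=\frac1{k!}\mathbb E\big[D(X)M\cdot y(x)x\big]=\langle M\rangle_kv=\langle X^\dagger X\rangle_{k+1}\Sigma^{-1}v.$$
The second step holds because the two factors are independent and integrable, and the third is (4).

These identities can be summed as in (1). Samples with no rows contribute zero to both sides. The sum converges absolutely because, for $k\ge d$, the triangle inequality and (3) give
$$\big\langle\|X^\dagger y\|\big\rangle_{k+1}\le\langle\operatorname{tr}M\rangle_k\,\mathbb E\|y(x)x\|=a_{k+1}\operatorname{tr}(\Sigma^{-1})\,\mathbb E\|y(x)x\|.$$
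Hence
$$\mathbb E[\bar X^\dagger\bar y]=\big(I-\mathbb E[Q(\bar X)]\big)\Sigma^{-1}v.$$
By Appendix B, $I-\mathbb E[Q(\bar X)]$ equals $(\Sigma+\lambda_nI)^{-1}\Sigma$ for $n<d$ and $I$ for $n\ge d$. That computation did not involve the responses, so the theorem follows. ∎
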